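\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand*{\transp}{\mathsf{T}}
\newcommand*{\A}{\mathcal{A}}
\newcommand*{\B}{\mathcal{B}}
\newcommand*{\M}{\mathcal{M}}
\newcommand*{\I}{\mathcal{I}}
\newcommand*{\NN}{\mathbb{N}}
\newcommand*{\ZZ}{\mathbb{Z}}
\newcommand*{\QQ}{\mathbb{Q}}
\newcommand*{\C}{\mathbb{C}}
\newcommand*{\one}{\mathbf{1}}
\newcommand*{\Sym}{\mathrm{Sym}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Lower bounds for block diagonalizing algebras associated with block codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gijswijt gave a block diagonalization of $\A=\Sym^n(\C^{p\times p})$ that can be computed in time $n^{O(p^2)}$. We study the cost of computing a single entry exactly. We show that counting the solutions of a 3-CNF formula with $m$ clauses reduces, in subexponential time, to computing entries of \emph{any} block diagonalization with $p=O(\sqrt m)$. Under the counting form of the Satisfiability Hypothesis, time $n^{O(p^{2-\varepsilon})}$ is therefore impossible. Conversely, every entry of Gijswijt's map, in the unnormalized form used in semidefinite programming, can be computed in time $2^{O(p^2)}n^{O(1)}$. Without any hypothesis, we show that the linear recurrences with polynomial coefficients satisfied by these entries form a system of rank $2^{\Theta(p^2)}$.
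\end{abstract}

\section{Introduction}
A block diagonalization of a matrix $\ast$-algebra $\A$ is a $\ast$-isomorphism from $\A$ onto a direct sum of full matrix algebras. It replaces one large semidefiniteness constraint by several small ones. To write down the reduced semidefinite program, one needs the \emph{entries} of the block diagonalization: the numbers that appear in the images of a given basis of $\A$.

For codes of length $n$ the relevant algebras are $\Sym^n(\B)$, the permutation invariant elements of $\B^{\otimes n}$, where $\B$ is a smaller matrix $\ast$-algebra. The basic case is $\B=\C^{p\times p}$. For $p=2$, Schrijver \cite{Schrijver} expressed each entry as a single sum of products of binomial coefficients. These sums are essentially Hahn polynomials (see \cite{Vallentin}), which obey three-term recurrences. Gijswijt \cite{Gijswijt} treated all $p$ and all $\B$. He reads off the entries from polynomials of degree $n$ in $p^2$ variables, which takes time $n^{O(p^2)}$. Another description of these polynomials was given in \cite{LPS}, and such methods are now also used in quantum information theory, see \cite{BP}.

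It is natural to ask whether general $p$ admits something as simple as Schrijver's formula. The dimension $\binom{n+p^2-1}{n}$ of the algebra is an obstacle to writing down the whole map, but it says nothing about one entry. In this paper we show that the dependence on $p^2$ is already present in single entries, whichever block diagonalization is chosen, and that it can be separated from the dependence on $n$.

The lower bounds concern a $1\times1$ block that all block diagonalizations share when $p$ divides $n$. We first show that the recurrences satisfied by this block have rank at least $2^{\lfloor p/24\rfloor^2}$ (Theorem \ref{thm:ranklower}). We then show that the block can be used to count the solutions of 3-CNF formulas with $\Omega(p^2)$ clauses (Theorem \ref{thm:reduction}). Under the counting form of the Satisfiability Hypothesis, its entries cannot be computed exactly in time $n^{O(p^{2-\varepsilon})}$ for any $\varepsilon>0$, even when $n$ is polynomial in $p$ (Theorem \ref{thm:hard}).

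In both bounds the exponent $2$ is best possible. For Gijswijt's map before orthonormalization, which is all that semidefinite programming requires, each entry can be computed in time $2^{O(p^2)}n^{O(1)}$ and the recurrences have rank $2^{O(p^2)}$ (Theorems \ref{thm:alg} and \ref{thm:rankupper}). We do not claim these upper bounds for the orthonormalized map. Section \ref{sec:general} extends the algorithm to any $\B$ with a given rational block diagonalization, and Section \ref{sec:examples} contains two examples.

The closest earlier hardness result that we know of concerns the circuit partition polynomial of an Eulerian digraph, which is \#P-hard to compute \cite{ES,MR}. Up to normalization and a change of sign it is the polynomial $\pi_E$ in Lemma \ref{lem:lead}, so plain \#P-hardness of our block follows from that work. The digraphs used there have bounded degree, and for them the polynomial can be found in time $2^{O(p)}$. Our task is to fit $\Omega(p^2)$ interacting choices on $p$ vertices. Kowalik and Soca{\l}a \cite{KS} achieved such a compression for list edge colouring, where the lists are available to carry information. Hardness of evaluating a different family of functions defined by tableaux was shown in \cite{BDI}.

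On the algorithmic side, the existence of recurrences for fixed $p$ belongs to the theory of hypergeometric multisums \cite{WZ}. We extract coefficients by a variant of Harvey's deformation recurrence \cite{Harvey}. Applied directly to a determinant, this method costs a factor $p^{O(p^2)}$. We reach $2^{O(p^2)}$ by first passing to a polynomial of degree five.

\section{Preliminaries}
\subsection{Notation}
Let $\NN:=\{0,1,2,\ldots\}$ and $[p]:=\{1,\ldots,p\}$. For a vector or matrix $a$ over $\NN$, we write $|a|$ for the sum of its entries, $a!$ for the product of their factorials, and $x^a$ for the corresponding monomial. The coefficient of $x^a$ in $f$ is $[x^a]f$. Running times count the bit operations of deterministic algorithms, and in time bounds we assume $n\geq2$.

In a 3-CNF formula, each clause has at most three literals, on distinct variables, and each variable occurs in some clause. Our conditional results use the following assumption.
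\begin{quote}
(\#SH) There is no $\eta>0$ for which the satisfying assignments of 3-CNF formulas with $m$ clauses can be counted in time $2^{O(m^{1-\eta})}$.
\end{quote}
It is implied by the Satisfiability Hypothesis of Stearns and Hunt \cite{SH}, which concerns the decision problem. We do not use the stronger Exponential Time Hypothesis, which has recently been reported to be false, see \cite{MIT}.

Let $\M\subseteq\NN^r$ be nonempty and closed under addition, and let $f:\M\to\QQ$. A \emph{relation} among $S_1,\ldots,S_j\in\M$ is an identity
\begin{equation}
\sum_{i=1}^j q_i(D)\,f(D+S_i)=0\qquad\text{for all }D\in\M,
\end{equation}
where the $q_i$ are polynomial functions on the linear span of $\M$, not all zero. The \emph{rank} of $f$ is the largest $j$ for which some $S_1,\ldots,S_j$ admit no relation. Thus products of factorials have rank one, and rank at most two means that any three shifts satisfy a three-term relation.

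\subsection{The block diagonalization}\label{sec:gijswijt}
We recall what we need from \cite[Section 3]{Gijswijt}. Let $\A:=\Sym^n(\C^{p\times p})$ and let $x$ be a $p\times p$ matrix of variables. The standard basis of $\A$ consists of the $0$--$1$ matrices $A_D$ defined by
\begin{equation}\label{eq:basis}
x^{\otimes n}=\sum_{D\in\NN^{p\times p},\ |D|=n}x^DA_D.
\end{equation}
Let $\Delta_j(x)$ be the leading principal $j\times j$ minor of $x$. For a partition $\lambda$ of $n$ with at most $p$ parts, put $\lambda_{p+1}:=0$ and
\[
\Delta_\lambda:=\prod_{j=1}^p\Delta_j^{\lambda_j-\lambda_{j+1}},\qquad
\kappa_\lambda:=\prod_{j=1}^p (j!)^{\lambda_j-\lambda_{j+1}}.
\]
Gijswijt constructs an integer vector $e_\lambda$ with $e_\lambda^\transp x^{\otimes n}e_\lambda=\kappa_\lambda\Delta_\lambda(x)$. For a semistandard tableau $t$ of shape $\lambda$ with symbols from $[p]$, let $D(t)_{i,j}$ be the number of symbols $i$ in row $j$, and let $e_t:=A_{D(t)}e_\lambda$. Then
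\[
\psi':A\mapsto\bigoplus_\lambda\big(\langle Ae_s,e_t\rangle\big)_{s,t}
\]
is a linear bijection onto a direct sum of full matrix algebras, and $A$ is positive semidefinite if and only if $\psi'(A)$ is. Orthonormalizing the $e_t$ gives a block diagonalization.

Let $\I_p$ be the set of tuples $\iota=(\lambda,D',D,D'')$, where $\lambda\in\NN^p$ is nonincreasing and $D',D,D''\in\NN^{p\times p}$ all have sum $|\lambda|$. With two further matrices of variables $u$ and $v$, define
\[
\beta(\iota):=[u^{D''}x^Dv^{D'}]\,\Delta_\lambda(u^\transp xv).
\]
Expanding $(u^\transp xv)^{\otimes n}$ by (\ref{eq:basis}) gives
\begin{equation}\label{eq:entry}
\langle A_De_s,e_t\rangle=\kappa_\lambda\,\beta(\lambda,D(s),D,D(t)).
\end{equation}
The factor $\kappa_\lambda$ is easy to compute, and it has no effect on ranks because $\kappa_{\lambda+\mu}=\kappa_\lambda\kappa_\mu$.

\section{The algebra $\Sym^n(\C^{p\times p})$}
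Let $p\geq2$. For $n=kp$ and $D\in\NN^{p\times p}$ with $|D|=n$, define
\begin{equation}
c(D):=[x^D]\det(x)^k=\beta\big((k,\ldots,k),kI,D,kI\big).
\end{equation}
This is zero unless all row and column sums of $D$ equal $k$. We regard $c$ as a function on the set $\M_p$ of matrices in $\NN^{p\times p}$ whose row and column sums are all equal. By K\H{o}nig's theorem, these are exactly the sums of permutation matrices.

\begin{proposition}\label{prop:block}
If $n=kp$, then every block diagonalization of $\A$ has exactly one block of size one, and this block maps $A_D$ to $c(D)$.
\end{proposition}
\begin{proof}
Let $e$ be the $k$-th tensor power of a nonzero alternating tensor in $(\C^p)^{\otimes p}$. Then $x^{\otimes n}e=\det(x)^ke$, so $A_De=c(D)e$. Hence $A_D\mapsto c(D)$ is a nonzero algebra homomorphism to $\C$. On a direct sum of full matrix algebras, such a homomorphism is the projection onto a summand of size one.

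Conversely, if $\chi$ is a block of size one, then $x\mapsto\chi(x^{\otimes n})$ is a character of $\mathrm{GL}_p(\C)$ that is homogeneous of degree $n$. It is trivial on the commutator subgroup $\mathrm{SL}_p(\C)$, so it equals $\det^k$.
\end{proof}

Lower bounds for $c$ therefore apply to all block diagonalizations and, by (\ref{eq:entry}), to $\psi'$.

\subsection{Decompositions into squares}
Call $E\in\NN^{p\times p}$ \emph{balanced} if it has zero diagonal and $E\one=E^\transp\one$. We view $E$ as a digraph on $[p]$ with arc multiplicities, and put
\[
E^{(k)}:=E+kI-\diag(E\one).
\]
The nonnegative matrices of this form are precisely the elements of $\M_p$.

A digraph is \emph{layered} if its vertices are divided into layers $1,2,3,4$ and each arc goes from a layer to the next one, cyclically. A \emph{square} is a directed cycle of length four, identified with its $0$--$1$ matrix. For $E$ supported on a layered digraph, let
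\begin{equation}\label{eq:Z}
Z(E):=\sum\prod_C\frac1{m_C!},
\end{equation}
where the sum is over all ways to write $E=\sum_Cm_CC$ as a combination of squares with $m_C\in\NN$.

\begin{lemma}\label{lem:lead}
\begin{itemize}
\item[(i)] For balanced $E$ there is a polynomial $\pi_E$ such that $c(E^{(k)})=\pi_E(k)$ whenever $E^{(k)}\in\M_p$.
\item[(ii)] For $D\in\M_p$ and a permutation matrix $P$, the function $t\mapsto\det(P)^tc(D+tP)$ on $\NN$ is a polynomial.
\item[(iii)] If $E$ is balanced and supported on a layered digraph, then $m:=|E|/4$ is an integer, $\deg\pi_E\leq m$ and $[k^m]\pi_E=(-1)^mZ(E)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $y$ have a variable in each position of the support of $E$ and zeros elsewhere. A monomial of $\det(x)^k$ is determined by its off-diagonal part. So
\[
c(E^{(k)})=[y^E]\det(I+y)^k=\sum_{j\geq0}\frac{k^j}{j!}\,[y^E]\big(\tr\log(I+y)\big)^j.
\]
The sum is finite, which proves (i). This gives (ii) for $P=I$, and the general case follows by permuting columns.

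In (iii), balance implies that the same total multiplicity leaves each layer. All closed walks have length divisible by four, so $\tr\log(I+y)$ equals $-\sum_Cy^C$ plus terms of degree at least eight. Hence the terms with $j>m$ vanish, and the term $j=m$ is $(-k)^mZ(E)$.
\end{proof}

We will place many squares on few vertices, which creates unwanted squares. They are removed by the following observation. Suppose that the arcs have real lengths such that every square has nonnegative length, while the total length of $E$, counted with multiplicities, is zero. Then only squares of length zero occur in (\ref{eq:Z}). Our lengths are quadratic, as in Strassen's degeneration of the matrix multiplication tensor \cite{Strassen}. They are built from the linear forms
\[
\ell_1(z):=z_1,\quad \ell_2(z):=z_1+z_2,\quad \ell_3(z):=z_2,\quad \ell_4(z):=z_2-z_1
\]
on $\ZZ^2$. Any two of these are linearly independent, and
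\begin{equation}\label{eq:forms}
\langle z,z'\rangle=\ell_1(z)\ell_2(z')+\ell_4(z)\ell_3(z').
\end{equation}

\subsection{A lower bound for recurrences}
We first find quadratically many independent parity conditions in $Z$.

\begin{lemma}\label{lem:klein}
Let $r:=\lfloor p/24\rfloor^2$. There are balanced matrices $E_1,\ldots,E_r$ with $|E_i|=32$, having disjoint supports in one layered digraph on $[p]$, such that for $a\in\NN^r$ we have $Z(\sum_ia_iE_i)\neq0$ if and only if all $a_i$ are even.
\end{lemma}
\begin{proof}
Divide the vertices of the infinite square grid into layers $1,2,3,4$ according to whether they are congruent to $(0,0),(1,0),(1,1),(0,1)$ modulo $2$. Direct each edge towards the next layer. Let $K$ be the quotient by the group of maps $(X,Y)\mapsto(X+4i,(-1)^iY+4j)$ with $i,j\in\ZZ$. It is a balanced layered digraph on the Klein bottle, with four vertices in each layer, $32$ arcs and $16$ faces.

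A square of $K$ lifts to a walk that alternates between horizontal and vertical steps. The ends of this walk are in one orbit and differ by at most $2$ in each coordinate, so they coincide. Hence the squares of $K$ are its faces. A decomposition of $a$ times $K$ is thus a choice of multiplicities with $m_C+m_{C'}=a$ for adjacent faces. The faces $[0,1]\times[0,1]$ and $[4,5]\times[-1,0]$ are identified and are five steps apart. This forces $m_C=a/2$ for all $C$. So a decomposition exists exactly when $a$ is even.

Let $b:=\lfloor p/24\rfloor$. For each $z\in\{0,\ldots,b-1\}^2$ make a copy $K_z$ of $K$, in which a vertex $v$ of layer $j$ is renamed $(v,\ell_j(z))$. The union of the copies has at most $4(b+2b+b+2b)\leq p$ vertices. The ends of an arc determine $z$, so the copies are arc-disjoint.

Give the arcs of $K_z$ from layer $4$ to $1$ and from layer $2$ to $3$ length $\|z\|^2$. Give any other arc $(v,s)\to(v',s')$ length $-2ss'$. Consider a square whose arc from layer $4$ to $1$ lies in $K_z$ and whose arc from layer $2$ to $3$ lies in $K_{z'}$. By (\ref{eq:forms}) its length is $\|z-z'\|^2$, which is zero exactly when the square lies in a single copy. Each $K_z$ has length zero, being half the sum of its faces. It follows that $Z(\sum_za_zK_z)=\prod_zZ(a_zK)$, and we take the $K_z$ as the $E_i$.
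\end{proof}

\begin{theorem}\label{thm:ranklower}
The rank of $c$ on $\M_p$ is at least $2^{\lfloor p/24\rfloor^2}$.
\end{theorem}
\begin{proof}
With the notation of Lemma \ref{lem:klein}, put $E(a):=\sum_ia_iE_i$, and let $S_\sigma:=E(\sigma)^{(32r)}\in\M_p$ for $\sigma\in\{0,1\}^r$. Suppose that there is a relation
\begin{equation}\label{eq:rel}
\sum_\sigma q_\sigma(D)\,c(D+S_\sigma)=0.
\end{equation}
Let $U_0$ be the linear space spanned by the matrices $E(a)^{(k)}$. The $q_\sigma$ might all vanish on $U_0$, and we deal with this first.

Choose spaces $U_0\subset U_1\subset\cdots$ ending with the span of $\M_p$, such that $U_i=U_{i-1}\oplus\QQ P_i$ for a permutation matrix $P_i$. Assume that (\ref{eq:rel}) holds on $U_i\cap\M_p$, with polynomials $q_\sigma$ on $U_i$ that are not all zero. Let $\ell$ be a linear form on $U_i$ with kernel $U_{i-1}$, and divide the $q_\sigma$ by the largest power of $\ell$ that divides them all. The new left-hand side $g$ vanishes at $D+tP_i$ for all $D\in U_{i-1}\cap\M_p$ and all integers $t\geq1$. By Lemma \ref{lem:lead}(ii), $\det(P_i)^tg(D+tP_i)$ is a polynomial in $t\in\NN$, so $g(D)=0$. Thus the assumption holds for $i-1$, and by induction for $i=0$.

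We obtain polynomials $q_\sigma(a,k)$, not all zero, with
\[
\sum_\sigma q_\sigma(a,k)\,\pi_{E(a+\sigma)}(k+32r)=0
\]
for all $a\in\NN^r$ and all large $k$, hence identically in $k$. Let $\delta:=\max_\sigma(\deg_kq_\sigma+8|\sigma|)$ and $\bar q_\sigma(a):=[k^{\delta-8|\sigma|}]q_\sigma$. The $\bar q_\sigma$ are not all zero. By Lemma \ref{lem:lead}(iii), the coefficient of $k^{\delta+8|a|}$ gives
\[
\sum_\sigma\bar q_\sigma(a)\,Z(E(a+\sigma))=0.
\]
For $a\equiv\sigma\pmod2$, the factor $Z(E(a+\sigma))$ is nonzero and the other values of $Z$ in this sum are zero. So each $\bar q_\sigma$ vanishes on $\sigma+2\NN^r$ and is the zero polynomial, a contradiction.
\end{proof}

\begin{remark}
Suppose that $c$ is a component of a function $f:\M_p\to\QQ^R$ satisfying first-order recurrences $q_P(D)f(D+P)=M_P(D)f(D)$, one for each permutation matrix $P$, with nonzero polynomials $q_P$ and polynomial matrices $M_P$. Iterating them shows that any $R+1$ shifts of $c$ admit a relation. So $R\geq2^{\lfloor p/24\rfloor^2}$.
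\end{remark}

\subsection{A lower bound for algorithms}
We reduce from 3-CNF formulas by way of the following \emph{degree problem}. We are given a bipartite graph $H$ without isolated nodes, with a demand $r_v\in\NN$ at each node and a capacity $a_e\in\NN$ on each edge. Some edges of positive capacity are \emph{rigid}, and the other edges are \emph{free}. A \emph{solution} is an integer vector $f$ with
\begin{equation}\label{eq:degree}
0\leq f_e\leq a_e\ \text{ for all edges }e,\qquad\sum_{e\ni v}f_e=r_v\ \text{ for all nodes }v,
\end{equation}
such that $f_e\in\{0,a_e\}$ for every rigid edge.

Write edges as $e=uv$, with $u$ in the first colour class. A \emph{layout} of $H$ is a layered digraph that is a union of squares $C_e$, one for each edge, such that:
\begin{itemize}
\item[(L1)] The arc of $C_{uv}$ from layer $4$ to $1$ depends only on $u$, and the arc from layer $2$ to $3$ depends only on $v$. We call these the arcs of $u$ and $v$. Different nodes have different arcs, and the other two arcs of $C_e$ lie on no $C_{e'}$ with $e'\neq e$.
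\item[(L2)] There are arc lengths for which every $C_e$ has length zero and every other square has positive length.
\end{itemize}

\begin{lemma}\label{lem:gadget}
Let a degree problem and a layout with at most $q$ vertices be given, and put $\Lambda:=\sum_e(a_e+1)$. The number of solutions can be computed in time $(q\Lambda)^{O(1)}$ from values $c(D)$ with $p=2q$ and $n=O(q\Lambda^2)$.
\end{lemma}
\begin{proof}
We may assume $r_v\leq\sum_{e\ni v}a_e$ for all $v$, as otherwise there are no solutions. Replace each vertex by two copies, indexed by $i\in\{1,2\}$ in layers $1,2$ and by $j\in\{1,2\}$ in layers $3,4$. An arc from layer $1$ to $2$ or from layer $3$ to $4$ gets the two copies that preserve the index. The arc of a node gets all four copies. Then $C_e$ lifts to four squares $C_e^{i,j}$. Copies inherit their lengths, and we add isolated vertices to reach $p=2q$.

Consider the table
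\[
T(\nu,a,f):=\begin{pmatrix}f&\nu-f\\a-f&\nu-a+f\end{pmatrix}.
\]
It is linear in $(\nu,a,f)$, with row sums $\nu,\nu$ and column sums $a,2\nu-a$. Choose integers $\nu_e\geq a_e$ and define multiplicities $E$ as follows.
\begin{itemize}
\item The two copies of the arc of $C_e$ from layer $1$ to $2$ both get $\nu_e$.
\item The two copies of the arc of $C_e$ from layer $3$ to $4$ get $a_e$ and $2\nu_e-a_e$.
\item Copy $(i,j)$ of the arc of a node $v$ gets entry $(i,j)$ of the table $T(\sum_{e\ni v}\nu_e,\sum_{e\ni v}a_e,r_v)$.
\end{itemize}
These numbers are nonnegative. Comparing row and column sums shows that $E$ is balanced. Its length is the sum over $e$ of $2\nu_e$ times the length of $C_e$, which is zero.

Hence only the squares $C_e^{i,j}$ occur in a decomposition of $E$. By (L1), their multiplicities for a fixed $e$ form a table $T(\nu_e,a_e,f_e)$, which is nonnegative exactly when $0\leq f_e\leq a_e$. The arcs of the nodes impose the equations in (\ref{eq:degree}). Therefore
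\begin{equation}\label{eq:g}
Z(E)\prod_e(\nu_e!)^2=\sum_{f\text{ satisfying (\ref{eq:degree})}}\ \prod_e\binom{\nu_e}{f_e}\binom{\nu_e}{a_e-f_e}.
\end{equation}

Take $\nu_e:=N$ for rigid edges and $\nu_e:=N-1$ for free edges. The right-hand side becomes a polynomial $g(N)$ of degree at most $\Lambda$, which we expand at $N=0$. A free edge contributes a factor $(-1)^{a_e}+O(N)$. For $a\geq1$ we have $\binom Na=(-1)^{a-1}N/a+O(N^2)$. So a rigid edge contributes $(-1)^{a_e-1}N/a_e+O(N^2)$ if $f_e\in\{0,a_e\}$, and $O(N^2)$ otherwise. If there are $\rho$ rigid edges, the number of solutions is thus
\[
\big|[N^\rho]g\big|\cdot\prod_{e\text{ rigid}}a_e.
\]

We find $g$ by interpolation from $N=\Lambda+1,\ldots,2\Lambda+1$. For these values $|E|=8\sum_e\nu_e=O(\Lambda^2)$. By Lemma \ref{lem:lead}, each $Z(E)$ is found by interpolation from $c(E^{(k)})$ for $|E|\leq k\leq\frac54|E|$. All numbers involved have $(q\Lambda)^{O(1)}$ bits.
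\end{proof}

Next we need a graph that can hold any formula and has a layout with about the square root of its number of edges as its number of vertices. Let $h\geq1$ and $b\geq3$. Put $B:=b^2$, and let $W$ be the set of words of length $h$ over the alphabet $\{0,\ldots,b-1\}^2$, which has $B$ symbols. Define the sequence of positions
\[
(i_1,\ldots,i_{3h+1}):=(1,\ldots,h,\ \ 1,\ \ 1,\ldots,h,\ \ h,\ldots,1).
\]
The graph $H(b,h)$ has nodes $u_{t,w}$ and $v_{t,w}$ for $t\in[3h+1]$ and $w\in W$. It has a \emph{switch edge} $u_{t,w}v_{t,w'}$ whenever $w$ and $w'$ agree outside position $i_t$, and a \emph{link edge} $u_{t+1,w}v_{t,w}$ for all $t\in[3h]$ and $w\in W$.

\begin{lemma}\label{lem:layout}
The graph $H(b,h)$ has an explicit layout with at most $64hb^{h+1}$ vertices.
\end{lemma}
\begin{proof}
Give a node with indices $(t,w)$ the \emph{tag} $\theta:=(t,w_{i_t})$ and the vector $z:=\sum_ib^{i-1}w_i\in\ZZ^2$. The vector determines $w$. Let $C_{uv}$ be the square through
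\[
(1,\theta_u,\ell_1(z_u)),\quad(2,\theta_v,\ell_2(z_v)),\quad(3,\theta_v,\ell_3(z_v)),\quad(4,\theta_u,\ell_4(z_u)).
\]
Fix a layer $j$ and a tag, and put $i:=i_t$. The symbols before position $i$ contribute one of at most $2b^{i-1}$ values to $\ell_j(z)$, and those after it one of at most $2b^{h-i}$ values. So the number of vertices is at most $4\cdot(3h+1)b^2\cdot4b^{h-1}\leq64hb^{h+1}$.

For $u=u_{t,w}$ and $v=v_{t',w'}$ with $t'\in\{t,t-1\}$, let $d:=b^{i_t-1}(w_{i_t}-w'_{i_t})$ if $t'=t$, and $d:=0$ otherwise. The vector $d$ depends only on the two tags, and $uv$ is an edge if and only if $z_u-z_v=d$.

The arc of a node determines its tag and two independent linear forms in its vector, hence the node. Each of the other two arcs of $C_{uv}$ determines both tags, hence $d$, and hence two independent linear forms in $z_u=z_v+d$. So it determines the edge. This proves (L1).

Give the arc of a node length $\|z\|^2$. Give the arcs of $C_{uv}$ from layer $1$ to $2$ and from layer $3$ to $4$ the respective lengths
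\begin{gather*}
\|d\|^2-2\big(\ell_1(z_u)\ell_2(z_v)+\ell_1(z_u)\ell_2(d)-\ell_1(d)\ell_2(z_v)\big),\\
-2\big(\ell_4(z_u)\ell_3(z_v)+\ell_4(z_u)\ell_3(d)-\ell_4(d)\ell_3(z_v)\big).
\end{gather*}
Both expressions depend only on the two ends of the arc. An arbitrary square contains the arcs of some nodes $u$ and $v$ with $t'\in\{t,t-1\}$, and the same expressions give the lengths of its other two arcs. By (\ref{eq:forms}), its length is $\|z_u-z_v-d\|^2$. This proves (L2).
\end{proof}

The next lemma combines Bene\v{s} routing \cite{Benes} with the familiar device of storing many equations in the digits of one number.

\begin{lemma}\label{lem:encode}
Given a 3-CNF formula with $m$ clauses, where $112m\leq B^{h+1}$, one can construct in time $2^{O(hB)}$ a degree problem on $H(b,h)$ with $\Lambda=2^{O(hB)}$ that has as many solutions as the formula has satisfying assignments.
\end{lemma}
\begin{proof}
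\emph{Equations.} For each clause, introduce a $0$--$1$ unknown for each assignment of its variables that satisfies it, and require these unknowns to have sum one. For each variable, list the clauses containing it. For each two consecutive clauses on the list, add an equation: the unknowns of the first that make the variable true, together with the unknowns of the second that make it false, have sum one. This says that the two clauses agree on the variable.

The solutions of the system correspond bijectively to the satisfying assignments. There are at most $7m$ unknowns, each in at least one and at most four equations. There are at most $4m$ equations, each with at most eight unknowns. If an equation is empty, we output any unsolvable instance.

\emph{Routing.} Form a network with \emph{junctions} $(t,w)$ for $0\leq t\leq3h+1$ and $w\in W$, and with an arc $(t-1,w)\to(t,w')$ for each switch edge $u_{t,w}v_{t,w'}$. We call $t$ the level of the junction. Place the unknowns at junctions of level $h+1$ and the equations at junctions of level $3h+1$, with at most $\lfloor B/8\rfloor$ at each junction. This is possible since $\lfloor B/8\rfloor B^h\geq B^{h+1}/16\geq7m$. For each occurrence of an unknown in an equation, request a path from the former to the latter. Each junction is an end of at most $B$ requests.

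Any such set of requests can be met by arc-disjoint paths through the positions $1,\ldots,h,h,\ldots,1$. Indeed, by K\H{o}nig's edge colouring theorem we can assign symbols to the requests so that requests with a common start or a common end get different symbols. A request with symbol $\sigma$ writes $\sigma$ into position $1$ in its first step and replaces it by the required symbol in its last step. These arcs are all different. For each $\sigma$, what remains is a problem of the same kind on positions $2,\ldots,h$, again with at most $B$ requests at each end. We conclude by induction, the case of empty words being trivial.

For an equation $Q$, let $V_Q$ be the set of junctions on its paths. At each junction of $V_Q$ below the last level, keep one outgoing arc of these paths. This gives a tree $T_Q$ on $V_Q$, directed towards the junction of $Q$. The trees are arc-disjoint.

We have $|V_Q|\leq8(2h+1)$, and each junction is on at most $B$ paths. So we can greedily assign \emph{weights} $\omega_Q\in\{9^0,9^1,\ldots,9^{8(2h+1)B}\}$ such that different equations with intersecting sets $V_Q$ have different weights. Let $\Omega:=\sum_Q\omega_Q$.

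\emph{Flows.} One junction of level $0$ supplies $\Omega$ units, and the others supply nothing. Each junction of the last level absorbs the total weight of the equations placed there. The capacities are as follows.
\begin{itemize}
\item Arcs between levels $0$ and $h$ are free, with capacity $\Omega$.
\item Each unknown gets its own arc entering its junction. This arc is rigid, and its capacity is the total weight of the equations containing the unknown.
\item The arcs of $T_Q$ are rigid, with capacity $\omega_Q$.
\item All other arcs are free, with capacity $0$.
\end{itemize}

Consider an integer flow in which each rigid arc is full or empty, and set an unknown to $1$ if its arc is full. At a junction $J$ of level at least $h+1$, conservation reads
\[
\sum_{Q:\,J\in V_Q}\omega_Q\,\mathrm{in}_Q(J)=\sum_{Q:\,J\in V_Q}\omega_Q\,\mathrm{out}_Q(J).
\]
Here $\mathrm{in}_Q(J)\leq8$ counts the full arcs entering $J$ that belong to $T_Q$ or to an unknown of $Q$. The number $\mathrm{out}_Q(J)\leq1$ counts the full arcs of $T_Q$ leaving $J$, and is $1$ at the root. Comparing digits in base $9$ gives $\mathrm{in}_Q(J)=\mathrm{out}_Q(J)$. Summing over $J\in V_Q$ shows that exactly one unknown of $Q$ equals $1$.

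Conversely, each solution of the system comes from exactly one flow. The equalities $\mathrm{in}_Q=\mathrm{out}_Q$ force the full arcs of $T_Q$ to form the path from the chosen unknown to the root. The arcs of the unknowns carry $\Omega$ units in total. They can be supplied in exactly one way, since there is a unique path from the source to each junction of level $h$.

\emph{The degree problem.} Give each switch edge the type and capacity of its arc. Make each link edge free with capacity $\Omega$, and give both its ends demand $\Omega$. This expresses conservation at the corresponding junction, through which at most $\Omega$ units can pass. The demands of the nodes $u_{1,w}$ and $v_{3h+1,w}$ are the amounts supplied and absorbed. The solutions now correspond bijectively to the flows. The number of edges and $\Omega$ are both $2^{O(hB)}$.
\end{proof}

\begin{theorem}\label{thm:reduction}
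Given a 3-CNF formula with $m$ clauses and integers $h\geq1$, $b\geq3$ with $b^{2h+2}\geq112m$, the number of satisfying assignments can be computed in time $2^{O(hb^2)}$ from values $c(D)$ with
\[
p=128hb^{h+1}\qquad\text{and}\qquad n\leq2^{O(hb^2)}.
\]
The implied constants are absolute.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:gadget} to the degree problem of Lemma \ref{lem:encode} and the layout of Lemma \ref{lem:layout}.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $0<\varepsilon<2$.
\begin{itemize}
\item[(i)] Suppose that $c(D)$ can be computed in time $2^{f(p)}n^{O(p^{2-\varepsilon})}$, where $f\geq0$ is nondecreasing. Then the satisfying assignments of a 3-CNF formula with $m$ clauses can be counted in time $2^{f(C\sqrt m)+O(m^{1-\varepsilon/4})}$, where $C$ depends only on $\varepsilon$.
\item[(ii)] If \textup{(\#SH)} holds, then $c(D)$ cannot be computed in time $n^{O(p^{2-\varepsilon})}$. This remains true for inputs with $n\leq p^{C_0}$, where $C_0$ is an absolute constant.
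\end{itemize}
\end{theorem}
\begin{proof}
For (i), fix $h:=\lceil4/\varepsilon\rceil$ and take the least $b$ allowed in Theorem \ref{thm:reduction}. Then $p\leq C\sqrt m$ and $hb^2=O(m^{\varepsilon/4})$. There are $2^{O(m^{\varepsilon/4})}$ queries, each with $p^{2-\varepsilon}\log n=O(m^{1-\varepsilon/4})$.

For (ii), take $b:=3$ and the least allowed $h$. The reduction then takes polynomial time, $p=\Theta(\sqrt m\log m)$, and $n\leq m^{O(1)}\leq p^{C_0}$. An algorithm as in (ii) would answer each query in time $2^{O(m^{1-\varepsilon/2}\log^3m)}$, contradicting (\#SH).
\end{proof}

Part (i) needs no hypothesis and loses no logarithmic factor. For instance, time $2^{O(p^2/\log p)}n^{O(1)}$ for the entries would give time $2^{O(m/\log m)}$ for counting satisfying assignments.

\subsection{Computing $\psi'$}
We now prove the upper bounds. The first step expresses $\beta$ through one polynomial of bounded degree in $O(p^2)$ variables. It is a formal version of Gindikin's integral for the power functions $\Delta_\lambda$, see \cite[Chapter VII]{FK}.

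Let $z$ and $w$ be upper triangular $p\times p$ matrices of variables. For a partition $\lambda$ of $n$ with at most $p$ parts and $N\in\NN$, let $\nu$ be the upper triangular matrix with $\nu_{j,j}:=\lambda_j+p-j$, and $\nu_{i,j}:=N$ for $i<j$.

\begin{lemma}\label{lem:power}
Let $y$ be a $p\times p$ matrix of variables. The part of degree $n$ in $y$ of
\begin{equation}\label{eq:power}
\nu!\,[z^\nu w^\nu]\exp\tr\big(w^\transp(I+y)z\big)
\end{equation}
is a polynomial in $N$ of degree at most $n$. Its value at $N=-1$ is $\Delta_\lambda(y)$.
\end{lemma}
\begin{proof}
For $\mu\in\ZZ^j$, define a power series in $y$ by
\[
K_j(\mu):=\sum_{a\in\NN^j}[\zeta^a]\prod_{i=1}^j\binom{\mu_i}{a_i}(y_{i,1}\zeta_1+\cdots+y_{i,j}\zeta_j)^{a_i}.
\]
Its part of degree $r$ is a polynomial of degree at most $r$ in $\mu$. The exponential in (\ref{eq:power}) factors over the columns of $z$ and $w$. By the binomial theorem, (\ref{eq:power}) equals $\prod_{j=1}^pK_j(N,\ldots,N,\nu_{j,j})$. This gives the first claim.

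Put $\delta_j:=\Delta_j(I+y)$ and $\delta_0:=1$. MacMahon's master theorem \cite{MacMahon} is the identity $K_j(-1,\ldots,-1)=1/\delta_j$. Directly from the definitions,
\[
\frac{\partial K_j(\mu)}{\partial y_{j,j}}=\mu_jK_j(\mu_1,\ldots,\mu_{j-1},\mu_j-1),\qquad\frac{\partial\delta_j}{\partial y_{j,j}}=\delta_{j-1}.
\]
Repeated differentiation gives
\[
K_j(-1,\ldots,-1,l)=\delta_j^{\,l}\,\delta_{j-1}^{-l-1}
\]
for all negative integers $l$. The coefficients on both sides are polynomials in $l$, so this holds for all integers $l$. Taking $l=\lambda_j+p-j$ and multiplying over $j$ gives $\Delta_\lambda(I+y)$, whose part of degree $n$ is $\Delta_\lambda(y)$.
\end{proof}

The second step extracts coefficients. Following Harvey \cite{Harvey}, we deform the polynomial by a sum of pure powers. This makes a nondegeneracy assumption unnecessary.

\begin{lemma}\label{lem:extract}
Let $F\in\ZZ[X_1,\ldots,X_M]$ be homogeneous of degree $d\geq1$, and let $\|F\|\geq1$ be the sum of the absolute values of its coefficients. For $a\in\NN^M$ put $\gamma(a):=a!\,[X^a]\exp F$.
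\begin{itemize}
\item[(i)] The number $\gamma(a)$ can be computed in time $2^{O(dM)}(2+|a|+\log\|F\|)^{O(1)}$.
\item[(ii)] Let $Y\subseteq\QQ^M$ be an affine subspace, and let $s_0,\ldots,s_R\in\NN^M$, where $R=d^M$ and each $|s_i|$ is divisible by $d$. There are polynomial functions $q_i$ on $Y$, not all zero, with $\sum_iq_i(a)\gamma(a+s_i)=0$ for all $a\in Y\cap\NN^M$.
\end{itemize}
\end{lemma}
\begin{proof}
With a new variable $\tau$, let
\[
G:=\tau F-\frac1d\sum_iX_i^d,\qquad L_a(f):=a!\,[X^a](f\exp G).
\]
If $d$ does not divide $|a|$, then $L_a(1)=\gamma(a)=0$. Otherwise $L_a(1)$ is a polynomial in $\tau$ of degree at most $|a|/d$, and $[\tau^{|a|/d}]L_a(1)=\gamma(a)$. Writing $\epsilon_i$ for the $i$-th unit vector, we have
\begin{align}
L_{a+\epsilon_i}(f)&=L_a(\partial_if+f\,\partial_iG),\label{eq:step}\\
L_a(X_i^dg)&=L_a(X_i\partial_ig-a_ig+\tau gX_i\partial_iF).\label{eq:reduce}
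\end{align}
The first identity holds because $L_a(f)$ is the derivative $\partial^a(f\exp G)$ at $X=0$. The second is a rearrangement of $[X^a]X_i\partial_i(g\exp G)=a_i[X^a](g\exp G)$. Call a monomial in $X$ \emph{reduced} if all its exponents are less than $d$.

For (i), we may assume that $T:=|a|/d$ is an integer, and we compute modulo $\tau^{T+1}$. We maintain an equality $L_a(1)=L_{a'}(f)$, where $f$ is a combination of reduced monomials over $\ZZ[\tau]$. We start with $a'=a$ and $f=1$. In each round we lower a coordinate of $a'$ by (\ref{eq:step}), after which $f$ has degree less than $d(M+1)$. We then remove the nonreduced monomials by (\ref{eq:reduce}). After $|a|$ rounds we read off $L_0(f)=f(0)$.

Rule (\ref{eq:reduce}) replaces a term by a term of lower degree in $X$ with the same power of $\tau$, and by terms of the same degree with a higher power of $\tau$. We treat the terms by increasing power of $\tau$, and for equal powers by decreasing degree. Then each of the $(T+1)2^{O(dM)}$ possible terms is treated at most once in a round.

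To bound the integers that occur, note that one application of either rule to a term multiplies the sum of absolute values by at most $|a|+d(M+1)+d\|F\|+1$. Within a round, a chain of successive replacements has length $O(T+M)$. So the bit lengths are polynomial in $|a|$, $d$, $M$ and $\log\|F\|$. This proves (i).

For (ii) we work over $\QQ(\tau)$. We claim that for each polynomial $f$,
\[
L_a(f)=\sum_{X^b\text{ reduced}}\alpha_b(a)\,L_a(X^b)\qquad\text{for all }a\in\NN^M,
\]
with $\alpha_b\in\QQ(\tau)[a]$. On the forms of a given degree, define a linear map $\Theta$ that sends reduced monomials to zero and sends a monomial $X_i^dg$, with $i$ minimal, to $gX_i\partial_iF$. By (\ref{eq:reduce}) and induction on the degree, the claim holds for the image of each monomial under $1-\tau\Theta$. This map is invertible over $\QQ(\tau)$, so the claim follows.

By (\ref{eq:step}), $L_{a+s_i}(1)=L_a(f_i)$ with $f_i$ independent of $a$. There are only $R$ reduced monomials, so the $R+1$ coefficient vectors of the $f_i$, restricted to $Y$, are linearly dependent. Clearing denominators gives
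\[
\sum_i\tilde q_i(a,\tau)L_{a+s_i}(1)=0\qquad\text{for all }a\in Y\cap\NN^M,
\]
with polynomials $\tilde q_i$ on $Y\times\QQ$ that are not all zero. Let $\delta:=\max_i(\deg_\tau\tilde q_i+|s_i|/d)$ and $q_i:=[\tau^{\delta-|s_i|/d}]\tilde q_i$. If $d$ divides $|a|$, the coefficient of $\tau^{\delta+|a|/d}$ is the required identity. Otherwise all $\gamma(a+s_i)$ are zero.
\end{proof}

We apply this lemma to
\begin{equation}\label{eq:F}
F:=\tr\big(w^\transp(x_0^3I+u^\transp xv)z\big),
\end{equation}
which is homogeneous of degree $5$ in $M=4p^2+p+1$ variables. For $\iota=(\lambda,D',D,D'')\in\I_p$ with $|\lambda|=n$ and for $N\in\NN$, let $a=a(\iota,N)$ be the exponent vector of
\[
x_0^{3(|\nu|-n)}u^{D''}x^Dv^{D'}z^\nu w^\nu.
\]
Here $|\nu|-n=(N+1)\binom p2$ and $|a|=5|\nu|$. By Lemma \ref{lem:power} with $y=u^\transp xv$,
\begin{equation}\label{eq:betaN}
\beta_N(\iota):=\frac{\nu!}{a!}\,\gamma(a)
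\end{equation}
is a polynomial in $N$ of degree at most $n$ whose value at $N=-1$ is $\beta(\iota)$.

\begin{theorem}\label{thm:alg}
Given $D$ and semistandard tableaux $s,t$ of the same shape, the entry $\langle A_De_s,e_t\rangle$ can be computed in time $2^{O(p^2)}n^{O(1)}$, with absolute implied constants. The same holds for $c(D)$.
\end{theorem}
\begin{proof}
Compute (\ref{eq:betaN}) for $N=0,\ldots,n$ by Lemma \ref{lem:extract}(i), where $|a|=O(np^2)$ and $\|F\|=O(p^5)$. Interpolate, evaluate at $N=-1$ and use (\ref{eq:entry}).
\end{proof}

\begin{theorem}\label{thm:rankupper}
On every nonempty subset $\M\subseteq\I_p$ that is closed under addition, $\beta$ has rank at most $5^{4p^2+p+1}$. In particular, the rank of $c$ is $2^{\Theta(p^2)}$.
\end{theorem}
\begin{proof}
Let $S_0,\ldots,S_R\in\M$ with $R=5^M$. The map $(\iota,N)\mapsto a(\iota,N)$ is affine and injective, and $a(\iota+S_i,N)=a(\iota,N)+s_i$ for some $s_i\in\NN^M$ with $|s_i|$ divisible by $5$. Since $a!$ contains $\nu!$ as a factor,
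\[
\gamma(a+s_i)=\frac{a!}{\nu!}\,h_i(\iota,N)\,\beta_N(\iota+S_i),
\]
where $h_i$ is a product of rising factorials, positive on $\M\times\NN$.

Apply Lemma \ref{lem:extract}(ii) with $Y$ the image of $\mathrm{span}(\M)\times\QQ$. This gives polynomials $q_i(\iota,N)$, not all zero, with $\sum_iq_i(\iota,N)\beta_N(\iota+S_i)=0$ on $\M\times\NN$. For fixed $\iota$ this is an identity of polynomials in $N$. We may therefore divide the $q_i$ by the largest power of $N+1$ that divides them all, and then put $N=-1$. The result is a relation among the $S_i$.

For the last statement, take the tuples $((k,\ldots,k),kI,D,kI)$ with $D\in\M_p$ and combine with Theorem \ref{thm:ranklower}.
\end{proof}

\section{The general case}\label{sec:general}
Let $\B$ have a basis $R_1,\ldots,R_r$ and a block diagonalization with blocks $\phi_j:\B\to\C^{p_j\times p_j}$, so that $r=\sum_jp_j^2$. Write $\phi_j(x):=\sum_ix_i\phi_j(R_i)$. A basis of $\Sym^n(\B)$ is defined by $(\sum_ix_iR_i)^{\otimes n}=\sum_\alpha x^\alpha R_\alpha$.

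The construction of \cite[Section 4]{Gijswijt} first maps this generating function to $\bigoplus_{|\mu|=n}\bigotimes_j\phi_j(x)^{\otimes\mu_j}$, and then treats each tensor factor as in Section \ref{sec:gijswijt}. We use $\psi'$ on each factor and denote the resulting map by $\psi'$ as well. A position in its image is given by a partition $\lambda^j$ and two semistandard tableaux $s_j,t_j$ of that shape for each $j$, where $\sum_j|\lambda^j|=n$.

\begin{theorem}\label{thm:general}
Suppose that the matrices $\phi_j(R_i)$ are rational and are given with $L$ bits in total. Then each entry of $\psi'(R_\alpha)$ can be computed in time $2^{O(\dim\B)}(n+L)^{O(1)}$. If \textup{(\#SH)} holds, then for no $\varepsilon>0$ is this possible for all such inputs in time $(n+L)^{O((\dim\B)^{1-\varepsilon})}$.
\end{theorem}
\begin{proof}
As in (\ref{eq:entry}), the entry is the coefficient of $x^\alpha\prod_ju_j^{D(t_j)}v_j^{D(s_j)}$ in
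\[
\prod_j\kappa_{\lambda^j}\Delta_{\lambda^j}\big(u_j^\transp\phi_j(x)v_j\big).
\]
Multiplying all $\phi_j(R_i)$ by a common denominator multiplies this coefficient by the $n$-th power of that denominator. So we may take these matrices to be integral. Apply Lemma \ref{lem:power} to each factor, with the same $N$, and replace (\ref{eq:F}) by
\[
F:=\sum_j\tr\big(w_j^\transp(x_0^3I+u_j^\transp\phi_j(x)v_j)z_j\big).
\]
This form has degree $5$ and at most $5r+1$ variables. The resulting polynomial in $N$ has degree at most $n$, and we finish as in Theorem \ref{thm:alg}.

The lower bound is Theorem \ref{thm:hard}(ii), taking $\B=\C^{p\times p}$ with its standard basis. In that case $L=p^{O(1)}\leq n^{O(1)}$.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection*{Algebras for binary codes}
Let $\B_t$ consist of the matrices indexed by $\{0,1\}^t$ that are invariant under complementing all $t$ bits. The algebras $\Sym^n(\B_t)$ govern semidefinite programs indexed by $t$-tuples of binary words, see \cite[Section 5]{Gijswijt}. With $p=2^{t-1}$, the elements of $\B_t$ and a block diagonalization are given by
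\[
\begin{pmatrix}x&y\\y&x\end{pmatrix}\mapsto(x+y)\oplus(x-y),\qquad x,y\in\C^{p\times p}.
\]
The basis of $\Sym^n(\B_t)$ is indexed by the monomials $x^Dy^{D'}$ of degree $n$. For $n=kp$, sending a basis element to the coefficient of its monomial in $\det(x+y)^k$ is a nonzero algebra homomorphism. Hence it is a block of every block diagonalization, and for $D'=0$ its value is $c(D)$.

By Theorem \ref{thm:general}, each entry of $\psi'$ can be computed in time $2^{O(4^t)}n^{O(1)}$. Under (\#SH), the block just described cannot be computed in time $n^{O((4-\varepsilon)^t)}$ for any $\varepsilon\in(0,3)$. So under this hypothesis, a single exact entry has worst-case cost doubly exponential in $t$.

\subsection*{Integrals over the special unitary group}
For $D\in\M_p$ with row sums $k$, there is the classical formula
\[
\int_{\mathrm{SU}(p)}g^D\,dg=D!\,c(D)\prod_{j=0}^{p-1}\frac{j!}{(k+j)!},
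\]
compare \cite{Creutz,KL}. To derive it, note that $\Pi:=\int g^{\otimes n}dg$ projects onto the space of invariant tensors. On this space $A_D^\transp$ acts as the scalar $c(D)$, and by the hook length formula its dimension is $n!\prod_jj!/(k+j)!$. On the other hand, $\tr(A_D^\transp\Pi)=(n!/D!)\int g^Ddg$.

Hence the integral of a monomial of degree $n$ in the entries of $g\in\mathrm{SU}(p)$ can be computed exactly in time $2^{O(p^2)}n^{O(1)}$. Under (\#SH), it cannot be computed exactly in time $n^{O(p^{2-\varepsilon})}$.

\end{document}
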